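# Sharp Limits on Testing Near-Optimal Policies at Finitely Many Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommendations for uncertain Markov decision processes (MDPs) are often validated by computing their loss in finitely many models. Song and Marrero (2026) showed that the vertex models of an interval MDP can miss the largest loss. We determine how much such tests can miss. Let $\gamma$ be the discount factor, let $w$ bound the widths of the transition intervals, and put $\xi=\gamma^2w/((1-\gamma)(1+\gamma w))$. The largest loss over all states can exceed the largest vertex loss by a factor arbitrarily close to $1+\xi(2+\xi)/(1+\sqrt{1+\xi})^2$. We prove an upper bound that matches this asymptotically for long horizons and for narrow intervals. When each edge of each transition uncertainty set is divided into $N$ cells, the best possible factor is $1+\Theta(\xi/N^2)$, with absolute constants. These bounds do not depend on the number of states, the number of uncertain rows, or the reward scale. The grid lower bound comes from an MDP that runs a change-detection statistic on its own trajectory and stops accumulating loss when it recognizes a test model. With $d$ uncertain probabilities, our certificate reaches relative accuracy $\eta$ by solving $O(\eta^{-d/2})$ models. Under the Strong Exponential Time Hypothesis, no algorithm improves this exponent.

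## 1. Introduction

A set-valued policy offers a decision maker several actions at each state of an MDP. Song and Marrero (2026) call such a policy safe when every way of choosing among these actions stays within a loss limit, from every state and in every plausible model. Loss is measured against the optimum of the same model. It is easy to compute for one model, but an interval MDP contains a continuum of them.

The usual response is to evaluate selected models. For the worst-case value of a policy, the vertices of the uncertainty set suffice. For loss they do not. Proposition 2 of Song and Marrero gives an example in which the loss at one state is about $1.63$ in an interior model and at most about $1.43$ at the vertices. The example leaves open how large this discrepancy can be, and whether a finite test can be turned into a guarantee.

### 1.1. Scenario Analysis in Interval Models

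Suppose an analyst finds that the loss never exceeds $\delta$ when each uncertain probability takes one of a few trial values. A continuity argument extends this finding to nearby models. Its error is proportional to the rewards, which can be far larger than $\delta$. For example, Song and Marrero allow a loss of $0.03$ quality-adjusted life-years out of a remaining lifetime.

We seek an error proportional to $\delta$ itself. Such a bound is possible because the loss limit is imposed at every state. A loss that hides between test models at one state must be partly visible in a test model at another state.

### 1.2. Contributions

1. We turn every grid test into a certificate with a relative error bound. The bound depends only on the grid, the discount factor, and the interval width.

2. We find the asymptotically exact error of the vertex test. Without a width restriction, the true loss can be about $1/(2(1-\gamma))$ times the vertex loss, and no more. For narrow intervals, the worst relative error is about $\gamma^2w/(2(1-\gamma))$.

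3. We construct examples showing that every grid with $N$ cells has worst-case relative error at least $\xi/(12N^2)$. The Chebyshev grid has relative error at most $\pi^2\xi/N^2$.

4. We show that the resulting running-time exponent is optimal among all algorithms under the Strong Exponential Time Hypothesis. The reduction also shows that exact verification is coNP-complete when a single transition row, with two successors, is uncertain.

### 1.3. Organization of the Paper

Section 2 discusses earlier work, and Section 3 defines the tests. Section 4 states and explains the results. Section 5 evaluates the bounds, and Section 6 describes what remains open. The electronic companion contains the proofs.

## 2. Related Literature

Our results connect the verification of loss limits with discretization and with the complexity of low-dimensional optimization.

### 2.1. Robust Control and Model-Relative Regret

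Robust dynamic programming attains extreme values at vertex models (Givan et al. 2000, Iyengar 2005). Methods for minimizing regret often work with a finite sample of models (Ahmed et al. 2013, Rigter et al. 2021).

Besides Song and Marrero (2026), the closest work is that of Engelen et al. (2026). They show that vertices suffice for comparing two policies when no shared uncertain row lies on a cycle. They also give a cyclic example in which the difference at the initial state is zero at both vertices and positive between them. Both papers establish that a discrepancy can occur. We determine its size when loss is measured over all states.

A coarse bound follows from known facts. Changing one transition row moves a policy's value vector along a line segment (Dadashi et al. 2019). The largest advantage of an action over the policy is therefore attained at a vertex model. The performance difference identity (Kakade and Langford 2002) then bounds the loss by $1/(1-\gamma)$ times the vertex loss. This factor does not improve with narrower intervals or finer grids. Our factor tends to one at the optimal rate in both cases.

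### 2.2. Discretization and Change Detection

Chebyshev grids control the uniform norm of a polynomial (Ehlich and Zeller 1964). Becker et al. (2025) give dimension-free bounds for polynomials of bounded degree on product sets. Our loss is a maximum of rational functions of unbounded degree, and the test bounds each of them only from above.

Our grid lower bound uses a variant of the change-detection recursion of Shiryaev (1963). The new step is to represent this statistic in the value function of an MDP with independent rows.

### 2.3. Complexity of Verification

Song and Marrero (2026) and Engelen et al. (2026) prove that verifying a loss limit is coNP-hard under rectangular uncertainty. Their reductions use a growing number of uncertain rows. For parametric MDPs with a fixed number of parameters, Junges et al. (2021) place reachability synthesis in NP. Our lower bound holds for every fixed number of uncertain rows and identifies the exponent of the accuracy.

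Hardness from one nonconvex direction goes back to Pardalos and Vavasis (1991). Our reduction also borrows repeated reflection from Ben-Tal and Nemirovski (2001) and the polar form of a quadratic from Ramshaw (1989).

## 3. Problem Setting

We use the interval model of Song and Marrero and then define the finite tests.

### 3.1. Interval Models and Performance Loss

States and actions are finite, and $0<\gamma<1$. Each reward and each transition probability has a closed interval. A model $M$ selects a reward and a stochastic row within these intervals, independently for each state-action pair. The MDP has *width at most* $w\in(0,1]$ if every transition interval has length at most $w$. Reward intervals may have any finite length.

Write $V_M^\pi$ for the discounted value of a deterministic stationary policy $\pi$, and $V_M^\star$ for the optimal value. A set-valued policy $\Pi$ assigns a nonempty action set to each state. A policy is *compliant* if it selects from these sets. Define
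$$
\mathcal L_s=\max_M\ \max_{\pi\text{ compliant}}\{V_M^\star(s)-V_M^\pi(s)\},
\qquad \mathcal L=\max_s\mathcal L_s .
$$
The policy $\Pi$ is *safe* at the common limit $\delta$ if $\mathcal L\le\delta$. It is a *singleton* if it recommends one action everywhere.

### 3.2. Vertex and Grid Tests

The admissible rows for one state-action pair form a polytope. In the interior of an edge, exactly two coordinates $i<j$ lie strictly between their bounds. Each edge therefore has the form
$$
P(\theta)=P(0)+\theta\,\omega\,(e_j-e_i),\qquad 0\le\theta\le1,\quad 0<\omega\le w, \tag{1}
$$
where $e_i$ and $e_j$ are unit vectors.

**Definition 1 (Grid test).** A *grid with $N$ cells* is a set $T=\{0=\theta_0<\dots<\theta_N=1\}$. In a *$T$-model*, every reward is an interval endpoint, and every row is a vertex or a point $P(\theta)$ on an edge with $\theta\in T$. Restricting the maxima above to $T$-models defines $\mathcal L_s^T$ and $\mathcal L^T$. The *test factor* $R_T(\gamma,w)$ is the least $R$ such that $\mathcal L\le R\,\mathcal L^T$ for every interval MDP of width at most $w$ and every set-valued policy.

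The grid $\{0,1\}$ gives the vertex test. The *mesh* of a grid is
$$
\varphi(T)=\max_k\bigl(\arcsin\sqrt{\theta_k}-\arcsin\sqrt{\theta_{k-1}}\bigr)\ge\frac{\pi}{2N}.
$$
Equality holds for the *Chebyshev grid* $\theta_k=\sin^2(k\pi/(2N))$.

Our bounds use the quantities
$$
\Psi(t)=\frac{\gamma^2t}{(1-\gamma)(1+\gamma t)},\qquad
\xi=\Psi(w),\qquad \zeta=\frac{\gamma w}{1-\gamma},\qquad
\kappa(t)=\frac{2+t}{(1+\sqrt{1+t})^2}.
$$
The function $\kappa$ increases from $\kappa(0)=1/2$ to $\kappa(\infty)=1$. For $\gamma$ near one, both $\xi$ and $\zeta$ are of the order of the width times the effective horizon $1/(1-\gamma)$.

## 4. Solution Methods and Theoretical Analysis

We first derive a certificate from any grid. We then show how far it can be improved, first at the vertices, then on finer grids, and finally by arbitrary algorithms.

### 4.1. A Certificate from Finitely Many Models

Although vertices can miss the worst model, edges cannot.

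**Proposition 1 (Edges are sufficient).** *For each state $s$, there are a model $M$, a policy $\sigma$, and a compliant policy $\pi$ with $V_M^\sigma(s)-V_M^\pi(s)=\mathcal L_s$ and the following properties. Every reward is an endpoint. Every row used by both policies is a vertex or lies on an edge. Every other row is a vertex.*

It remains to move the shared rows along their edges to grid points.

**Theorem 1 (Grid certificate).** *Let $\chi=2\sin^2\varphi(T)$. For every interval MDP of width at most $w$, every set-valued policy, and every state $s$,*
$$
\mathcal L_s\le\mathcal L_s^T+\zeta\chi\,\mathcal L^T
\qquad\text{and}\qquad
\mathcal L\le\bigl(1+\Psi(w\chi)\bigr)\mathcal L^T .
$$
*For the vertex test, both inequalities also hold with $\chi=\kappa(\zeta)$.*

The proof charges the benchmark a fee whenever it uses a row that is off the grid. We show that a fee of $\gamma w\chi\mathcal L^T$ per visit removes all benefit from such rows. The error is then a sum over time steps, so the number of rows does not enter it.

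The first inequality accommodates state-dependent limits. The second supports policy construction. If no policy meets the limit $\delta$ in all $T$-models, those models form an infeasibility certificate in the sense of Song and Marrero. Otherwise, a largest set-valued policy that passes the test is safe at $(1+\Psi(w\chi))\delta$. It retains at least as many actions as any policy that is safe at $\delta$.

### 4.2. The Error of the Vertex Test

**Theorem 2 (Sharp vertex factor).** *For all $\gamma$ and $w$,*
$$
1+\xi\kappa(\xi)\ \le\ R_{\{0,1\}}(\gamma,w)\ \le\ 1+\Psi\bigl(w\kappa(\zeta)\bigr).
$$
*Moreover, $(R_{\{0,1\}}-1)/(\xi\kappa(\xi))\to1$ along every sequence with $\gamma(1-\gamma)w\to0$. The lower bound holds with known rewards, at most two actions per state, and singleton policies.*

For $w=1$ and $\gamma\to1$, the factor is asymptotic to $1/(2(1-\gamma))$. If $\gamma\to1$ and $w/(1-\gamma)\to t<\infty$, it converges to $1+t\kappa(t)$.

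The example is a chain of rows with two exits each. A vertex model makes one exit of each row unreachable and places the loss there. An interior model reaches both exits and incurs loss repeatedly.

### 4.3. The Best Possible Grid

**Theorem 3 (Optimal grid resolution).** *For all $\gamma$, $w$, and $N$, every grid with $N$ cells satisfies*
$$
R_T(\gamma,w)\ge1+\frac{\xi}{12N^2}.
$$
*This holds with known rewards, at most two actions per state, and singleton policies. The Chebyshev grid satisfies $R_T(\gamma,w)\le1+\pi^2\xi/N^2$.*

Thus $\Theta(1+\sqrt{\xi/\eta})$ cells are necessary and sufficient for relative error $\eta$.

Interior grid points reach both exits, so this lower bound needs a different mechanism. We choose a reference probability far from the grid. Advantages along a trajectory then track a likelihood-ratio statistic that compares the actual model with the reference model. In every test model, the statistic grows and suppresses further loss after $O(N^2)$ exits. In the reference model it stays constant, and loss accumulates over the whole horizon.

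**Remark 1 (Both structural assumptions are needed).** No finite factor bounds $\mathcal L_s$ by the vertex loss at the same state, as the root of the chain in Appendix B.2 shows. Nor does any finite factor exist if two rows may share a parameter $\theta$. An action followed by two such rows can have any quadratic in $\theta$ as its value. Choose one that is positive only strictly between two adjacent grid points, and recommend an alternative of value zero. Then $\mathcal L^T=0<\mathcal L$.

### 4.4. Limits for Arbitrary Algorithms

An interval MDP has *$d$ uncertain probabilities* if $d$ rows are uncertain, each has two successors, and all other data are known. In *$\eta$-verification*, the rational input includes $\delta>0$ and $\eta\in(0,1]$. An algorithm must accept if $(1+\eta)\mathcal L\le\delta$ and reject if $\mathcal L>\delta$.

The Strong Exponential Time Hypothesis (SETH) states that for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\epsilon)n})$ (Impagliazzo and Paturi 2001).

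**Theorem 4 (Optimal accuracy exponent).** *Fix $d\ge1$ and rational $\gamma\in(0,1)$ and $w\in(0,1]$. Consider inputs of length $I$ with $d$ uncertain probabilities and width at most $w$.*

*(i) The $\eta$-verification problem can be solved in time $\eta^{-d/2}I^{O(1)}$.*

*(ii) Under SETH, it cannot be solved in time $\eta^{-d/2+\epsilon}I^{O(1)}$ for any $\epsilon>0$.*

*(iii) Deciding safety exactly is coNP-complete for $d=1$.*

*Parts (ii) and (iii) hold for singleton policies.*

The lower bound covers adaptive refinement and methods that inspect the Bellman equations directly. The reduction stores an assignment to $n$ Boolean variables in the digits of the $d$ probabilities. An unsatisfied clause lowers the loss by roughly the square of the digit resolution $2^{-n/d}$.

## 5. Numerical Illustration

Table 1 evaluates the formulas of Theorem 2. Lower bounds are rounded down and upper bounds up.

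**Table 1.** Bounds on the vertex test factor.

| $\gamma$ | $w$ | Lower bound | Upper bound | Coarse bound $1/(1-\gamma)$ |
|---|---|---|---|---|
| 0.90 | 0.01 | 1.040 | 1.041 | 10 |
| 0.90 | 0.10 | 1.378 | 1.397 | 10 |
| 0.97 | 0.01 | 1.156 | 1.157 | 33.4 |
| 0.99 | 0.10 | 6.65 | 6.93 | 100 |
| 0.99 | 1 | 39.5 | 45.8 | 100 |

For example, take $\gamma=0.97$ and intervals one percentage point wide. Inflating the vertex loss by 15.7% gives a valid certificate for an MDP of any size. Inflating it by 15.6% does not.

## 6. Discussion and Conclusions

Finite tests give relative guarantees when rows are independent and loss is checked at every state. Their error is governed by the interval width times the effective horizon, and it falls quadratically with the number of cells.

Some gaps remain. We have not determined the exact vertex factor for fixed $\gamma$ and $w$, or the best constant in Theorem 3. The examples for that theorem use rewards on many scales and a number of states exponential in the horizon. The reduction for Theorem 4 uses a growing number of actions. Better bounds may therefore hold for small or specially structured models.

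# Electronic Companion

Vector inequalities are componentwise. We repeatedly use the following comparison principle. If a monotone contraction $\mathcal B$ satisfies $\mathcal By\le y$, then its fixed point is at most $y$.

## Appendix A: Proofs of the Certificates

### A.1. Reduction to edges

*Proof of Proposition 1.* We use a standard fact about robust dynamic programming. If the rows of a fixed policy vary independently over polytopes, its value is maximized at all states by one selection of vertices. To find this selection, solve the optimistic Bellman equation and choose a maximizing vertex in each row. The same holds for minimization.

Start with $M,\sigma,\pi$ attaining $\mathcal L_s$. The difference $V^\sigma(s)-V^\pi(s)$ is linear in the rewards, so move them to endpoints without decreasing it. Move rows used only by $\pi$ to minimizing vertices, and rows used only by $\sigma$ to maximizing vertices. Move unused rows to arbitrary vertices.

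Let $v$ be the resulting value of $\pi$. For each shared row $\bar p$, intersect its polytope with $\{p:p^\top v=\bar p^\top v\}$. Every selection from these slices leaves $v$ as the solution of the evaluation equation for $\pi$. Maximize $V^\sigma$ at vertices of the slices. Each such vertex lies on a face of the original polytope of dimension at most one. The difference has never decreased, and it cannot exceed $\mathcal L_s$. ∎

### A.2. A stopping problem with fees

Fix $M,\sigma,\pi$ from Proposition 1. Let $U$ be the set of states whose shared row lies in the interior of an edge. Moving these rows along their edges gives models indexed by $\boldsymbol\theta\in[0,1]^U$. Write $P^\sigma_{\boldsymbol\theta}(s)$ for the row of $\sigma$ at $s$, and define the advantage
$$
A_{\boldsymbol\theta}(s)=r(s,\sigma(s))+\gamma P^\sigma_{\boldsymbol\theta}(s)^\top V^\pi_{\boldsymbol\theta}-V^\pi_{\boldsymbol\theta}(s).
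$$
It vanishes on $U$. Set $c=\gamma w\chi\mathcal L^T$, and let $Y_{\boldsymbol\theta}$ be the unique solution of
$$
Y(s)=\max\Bigl\{0,\ A_{\boldsymbol\theta}(s)-c\,\mathbf 1\{s\in U,\ \theta_s\notin T\}+\gamma P^\sigma_{\boldsymbol\theta}(s)^\top Y\Bigr\}. \tag{2}
$$
This is the value of following $\sigma$, collecting advantages, paying fees, and stopping optimally.

**Lemma 1 (Fees remove the benefit of leaving the grid).** *For all $\boldsymbol\theta$ and all states $s$, $Y_{\boldsymbol\theta}(s)\le\mathcal L^T_s$.*

*Proof.* We use induction on the number of coordinates outside $T$. If there are none, no fees are paid. By telescoping, the expected discounted sum of advantages before a stopping time equals the gain over $\pi$ from following $\sigma$ until that time and $\pi$ afterward. This gain is at most $V^\star(s)-V^\pi(s)\le\mathcal L_s^T$.

Otherwise choose $u\in U$ whose coordinate is $\bar\theta\notin T$. Hold the other coordinates fixed, call this one $\theta$, and write its row as in (1). The induction hypothesis applies to $Y_\theta$ for each $\theta\in T$.

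*Dependence on one row.* Conditioning on the first visit to $u$ gives $V_\theta^\pi=v^0+h\,v(\theta)$, where $v(\theta)=V_\theta^\pi(u)$. The vectors $v^0$ and $h$ do not depend on $\theta$, and the entries of $h$ lie in $[0,1]$. Put $D(\theta)=1-\gamma P(\theta)^\top h$. The evaluation equation at $u$ reads
$$
D(\theta)v(\theta)=r(u,\pi(u))+\gamma P(\theta)^\top v^0.
$$
Thus $D$ and $Dv$ are affine in $\theta$, and
$$
D\ge1-\gamma,\qquad |D(1)-D(0)|\le\gamma w. \tag{3}
$$

At every state other than $u$, the advantage depends on $\theta$ only through an affine function of $v$. For $y\ge0$, let $F(v,y)$ be the vector that equals $y$ at $u$ and solves (2) at all other states. It is nonnegative. Each coordinate is a maximum, over stopping sets, of finitely many affine functions of $(v,y)$. The coefficient of $y$ in each function is a discounted hitting probability, so it lies in $[0,1]$. For $\theta\in T$, writing $y_\theta=Y_\theta(u)$, we have
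$$
Y_\theta=F(v(\theta),y_\theta),\qquad y_\theta=\gamma P(\theta)^\top Y_\theta. \tag{4}
$$

*A candidate upper bound.* Take the upper concave envelope of the points $(\theta,D(\theta)y_\theta)$ for $\theta\in T$. Let $\ell$ be the affine function that agrees with it near $\bar\theta$. Then $\ell(\theta)\ge D(\theta)y_\theta$ on $T$, with equality at two grid points $\theta^-<\bar\theta<\theta^+$. Since $0,1\in T$, the function $\ell$ is nonnegative on $[0,1]$. Define
$$
\psi(\theta)=D(\theta)\,F\bigl(v(\theta),\ell(\theta)/D(\theta)\bigr).
$$
Because $D$, $Dv$, and $\ell$ are affine, every coordinate of $\psi$ is convex. Also $\psi\ge0$ and $\psi_u=\ell$.

At $\theta^\pm$ we have $\psi_s=DY_{\theta^\pm}(s)\le D\mathcal L_s^T$. By convexity, the vector $\widehat Y=\psi(\bar\theta)/D(\bar\theta)$ satisfies $\widehat Y(s)\le\mathcal L_s^T$ for all $s$. It is nonnegative and solves (2) away from $u$. The comparison principle will give $Y_{\bar\theta}\le\widehat Y$, and complete the induction, once we prove
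$$
\gamma P(\bar\theta)^\top\psi(\bar\theta)-\ell(\bar\theta)\le cD(\bar\theta). \tag{5}
$$

*General grids.* For each state $s$, choose an affine function $\underline\psi_s\le\psi_s$ with equality at $\bar\theta$. The polynomial
$$
q(\theta)=\gamma P(\theta)^\top\underline\psi(\theta)-\ell(\theta)
$$
has degree at most two, and $q(\bar\theta)$ is the left side of (5).

For $\theta\in T$, put $o_\theta=\ell(\theta)-D(\theta)y_\theta$, so that $0\le o_\theta\le\ell(\theta)$. The bound on the coefficients of $y$ gives
$$
\psi_s(\theta)\le D(\theta)Y_\theta(s)+o_\theta. \tag{6}
$$
By (4), it follows that $q(\theta)\le(\gamma-1)o_\theta\le0$ on $T$.

Let $E(\theta)=D(\theta)\mathcal L^T+\ell(\theta)$. This function is affine, and $E(\bar\theta)\le2D(\bar\theta)\mathcal L^T$ because $\ell=\psi_u$. By (6), each $\underline\psi_s$ is at most $E$ at $0$ and at $1$. It is nonnegative at $\bar\theta$, so its slope lies between $-E(0)/\bar\theta$ and $E(1)/(1-\bar\theta)$. By (1), the coefficient of $\theta^2$ in $q$ is $-C$, where
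$$
C=\gamma\omega\bigl(\underline\psi_i'-\underline\psi_j'\bigr)
\le\gamma w\left(\frac{E(1)}{1-\bar\theta}+\frac{E(0)}{\bar\theta}\right)
=\frac{\gamma wE(\bar\theta)}{\bar\theta(1-\bar\theta)}
\le\frac{2\gamma wD(\bar\theta)\mathcal L^T}{\bar\theta(1-\bar\theta)}.
$$

Let $\alpha<\bar\theta<\beta$ be the adjacent grid points. The function $q(\theta)-C(\theta-\alpha)(\beta-\theta)$ is affine and nonpositive at $\alpha$ and $\beta$. Hence $q(\bar\theta)\le C(\bar\theta-\alpha)(\beta-\bar\theta)$. Finally, the Cauchy–Schwarz inequality gives
$$
\begin{aligned}
\frac{(\bar\theta-\alpha)(\beta-\bar\theta)}{\bar\theta(1-\bar\theta)}
&=1-\frac{\alpha\beta}{\bar\theta}-\frac{(1-\alpha)(1-\beta)}{1-\bar\theta}\\
&\le1-\Bigl(\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\Bigr)^2
\le\sin^2\varphi(T).
\end{aligned}
$$
This proves (5) for $\chi=2\sin^2\varphi(T)$.

*The vertex grid.* Here $\theta^-=0$ and $\theta^+=1$. By convexity and (4), the left side of (5) is at most
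$$
\gamma(1-\bar\theta)D(0)\bigl(P(\bar\theta)-P(0)\bigr)^\top Y_0
+\gamma\bar\theta D(1)\bigl(P(\bar\theta)-P(1)\bigr)^\top Y_1 .
$$
The entries of $Y_0$ and $Y_1$ lie in $[0,\mathcal L^T]$, so this is at most $\gamma w\mathcal L^T\bar\theta(1-\bar\theta)(D(0)+D(1))$. Moreover,
$$
\frac{\bar\theta(1-\bar\theta)(D(0)+D(1))}{D(\bar\theta)}
=\frac{D(0)+D(1)}{D(0)/\bar\theta+D(1)/(1-\bar\theta)}
\le\frac{D(0)+D(1)}{\bigl(\sqrt{D(0)}+\sqrt{D(1)}\bigr)^2}
\le\kappa(\zeta).
$$
The last step uses (3), which bounds the ratio of the larger of $D(0),D(1)$ to the smaller by $1+\zeta$. This proves (5) for $\chi=\kappa(\zeta)$. ∎

### A.3. The grid certificate

*Proof of Theorem 1.* Apply Proposition 1 at $s$. Let $n_U$ be the expected discounted number of visits to $U$ under $\sigma$, starting from $s$. The expected discounted sum of all advantages is $V^\sigma(s)-V^\pi(s)=\mathcal L_s$. Never stopping is allowed in (2), so Lemma 1 gives
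$$
\mathcal L_s\le\mathcal L_s^T+\gamma w\chi\,n_U\,\mathcal L^T. \tag{7}
$$
Since $n_U\le1/(1-\gamma)$, the first inequality of the theorem follows.

Outside $U$, equation (2) and Lemma 1 give $A\le Y\le\mathcal L^T$. On $U$ the advantage is zero. Therefore
$$
\mathcal L_s\le\left(\frac1{1-\gamma}-n_U\right)\mathcal L^T. \tag{8}
$$
Adding $\gamma w\chi$ times (8) to (7) eliminates $n_U$. Dividing by $1+\gamma w\chi$ gives $\mathcal L_s\le(1+\Psi(w\chi))\mathcal L^T$. ∎

## Appendix B: Constructions That Evade the Tests

### B.1. Prescribing advantages

Both examples use one construction. Put
$$
b=\frac{\gamma^2w}{1-\gamma+\gamma w},\qquad\text{so that}\qquad \frac b{1-b}=\xi .
$$

A *scheme* is a finite rooted tree of nodes $u$, with depths $|u|\in\{1,\dots,m\}$, and the following data.

- Node $u$ has a parameter $\theta_u\in[0,1]$ and two *exits* $(u,0)$ and $(u,1)$. Their weights are $p_{u,0}=1-\theta_u$ and $p_{u,1}=\theta_u$.
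- Each exit $t$ of $u$ has a destination $\mathrm{next}(t)$, which is $u$, a child of $u$, or a sink.
- Each node has a *signal* $f_u(\boldsymbol\theta)$, defined in order of depth by
$$
f_u=\sum_{t\text{ exit of }u}p_t\bigl(I_t+b\,\mathbf 1\{\mathrm{next}(t)=u\}f_u\bigr). \tag{9}
$$
The *input* $I_t$ is a constant plus a nonnegative combination of signals of smaller depth.
- Each exit has a *gain* $G_t$, which is any affine combination of signals. There is also a start state $s_0$ with a constant gain $g\ge0$.

The loss $\rho$ of the scheme is defined by $X(\mathrm{sink})=0$ and
$$
\rho(t)=\max\{G_t,0\}+X(\mathrm{next}(t)),\qquad
X(u)=b\sum_{t\text{ exit of }u}p_t\rho(t),\qquad
\rho(s_0)=g+X(\mathrm{root}). \tag{10}
$$
At a node, put $\rho(u)=X(u)/\gamma$. Since $b\le\gamma$, this is at most the larger loss at its exits.

**Lemma 2 (Realization).** *The loss of every scheme is a limit, uniformly in $\boldsymbol\theta$, of the losses of singleton policies in interval MDPs. These MDPs have known rewards and at most two actions per state. Their only uncertainty consists of one edge of width $w$ for each node, with parameter $\theta_u$.*

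*Proof.* The states are the nodes, the exits, $s_0$, and a zero-reward absorbing sink. Node $u$ has one action with reward zero. It stays at $u$ with probability $1-w$ and moves to exit $t$ with probability $wp_t$. Both exit probabilities have interval $[0,w]$. For every policy, $\gamma V(u)=b\sum_tp_tV(t)$. State $s_0$ has two actions leading to the root. The recommended one pays zero, and the other pays $g$.

Fix a small $\lambda>0$. For an exit $t$ of $u$, write
$$
I_t=i_0+\sum_{u'}i_{u'}f_{u'},\qquad
G_t=g_0+\sum_{u'}(g^+_{u'}-g^-_{u'})f_{u'},\qquad g^\pm_{u'}\ge0.
$$
The recommended action at $t$ pays $\lambda^{|u|-m-1}i_0/b$ and moves to $\mathrm{next}(t)$ with probability $1-\sqrt\lambda$. It moves to each node $u'$ with the additional probability
$$
\lambda^{|u|-|u'|}\,i_{u'}/b+\lambda^{m+1-|u'|}g^-_{u'}.
$$
The remaining mass goes to the sink. The other action pays $g_0$ more and uses $g^+_{u'}$ in place of $g^-_{u'}$. All additional probabilities are $O(\lambda)$, so both rows are stochastic for small $\lambda$.

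Let $\pi$ be the recommended policy, and put $f_u^\lambda=\lambda^{m+1-|u|}\gamma V^\pi(u)$. The evaluation equations form a linear system in $f^\lambda$. In the equation for $u$, the inputs appear exactly as in (9), and a return to $u$ has the extra factor $1-\sqrt\lambda$. Moves to children and the terms $g^-$ have coefficients $O(\lambda)$.

This system therefore converges to (9) as $\lambda\to0$, uniformly in $\boldsymbol\theta$. System (9) is triangular with diagonal entries at least $1-b$, so its inverse is uniformly bounded. Hence $f^\lambda\to f$ uniformly.

The advantage over $\pi$ of the other action at $t$ is exactly $g_0+\sum_{u'}(g^+_{u'}-g^-_{u'})f^\lambda_{u'}$, which converges to $G_t$. The loss $V^\star-V^\pi$ solves the Bellman optimality equation with advantages as rewards. These rewards and all transition rows converge uniformly. By contraction, the loss converges uniformly to the solution of (10). ∎

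It therefore suffices to prove the lower bounds for schemes.

### B.2. The vertex test

*Proof of Theorem 2.* The upper bound is Theorem 1.

For the lower bound, take a chain of $m$ nodes. Exit $(u,0)$ returns to $u$ and has input $0$. Exit $(u,1)$ has input $1$ and leads to the next node, or to the sink from the last node. With $a=1-b$, equation (9) gives
$$
f_u=\frac{\theta_u}{\theta_u+a(1-\theta_u)}.
$$
Set $G_{u,0}=f_u$, $G_{u,1}=1-f_u$, and $g=1$.

At a vertex, every exit with positive weight has gain zero. Thus $X=0$, and the largest loss is $1$.

Now give all nodes the same parameter $\theta\in(0,1)$. The expected gain at each exit is
$$
(1-\theta)f_u+\theta(1-f_u)=\frac{1+a}{1/(1-\theta)+a/\theta}.
$$
At $\theta=\sqrt a/(1+\sqrt a)$, this equals $(1+a)/(1+\sqrt a)^2$. Since $1/a=1+\xi$, that value is $\kappa(\xi)$. Every trajectory from the root visits at least $m$ exits, so
$$
\rho(s_0)\ge1+\kappa(\xi)(b+\dots+b^m).
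$$
Letting $m\to\infty$ proves the lower bound.

For the asymptotic claim, the ratio of the two bounds on $R_{\{0,1\}}-1$ is
$$
\frac{\kappa(\zeta)}{\kappa(\xi)}\cdot\frac{1+\gamma w}{1+\gamma w\kappa(\zeta)}.
$$
Suppose $\gamma(1-\gamma)w\to0$. It suffices to consider subsequences on which $\gamma,w,\xi,\zeta$ converge in $[0,\infty]$. There are three cases.

- If $\lim\gamma<1$, then $\gamma w$, $\xi$, and $\zeta$ tend to zero.
- If $\gamma\to1$ and $w\to0$, then $\xi/\zeta\to1$.
- If $\gamma\to1$ and $\lim w>0$, then $\xi$ and $\zeta$ tend to infinity.

In each case both factors tend to one. ∎

### B.3. Arbitrary grids

*Proof of Theorem 3.* For the Chebyshev grid, $\chi\le\pi^2/(2N^2)$. Also $\Psi(w\chi)\le(1+\gamma w)\chi\xi\le2\chi\xi$. Theorem 1 gives the upper bound.

*The reference model.* Let $T$ be any grid with $N$ cells, and put $\phi=\pi/(4N)$. Choose $\bar\theta\in(0,1)$ so that $\arcsin\sqrt{\bar\theta}$ is the midpoint of a longest angular cell. Write $\bar p_0=1-\bar\theta$ and $\bar p_1=\bar\theta$. Then
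$$
\sqrt{(1-\theta)\bar p_0}+\sqrt{\theta\bar p_1}\le\cos\phi\qquad(\theta\in T). \tag{11}
$$
Define $\varepsilon=\sin^2\phi/(1+\cos^2\phi)$ and $\varrho=\sqrt{1-\tfrac12\sin^2\phi}$. These satisfy
$$
\frac1{\sqrt{1+\varepsilon}}=\frac{\cos\phi}{\sqrt{1-\varepsilon}}=\varrho,
\qquad
1-\varrho\ge\frac{\sin^2\phi}{4}\ge\frac1{8N^2}. \tag{12}
$$

*The statistic.* Take a complete binary tree of depth $m$. Each exit leads to its own child, or to the sink at the last level. We attach a nonnegative function $Z$ of the parameters to every node and exit. At the root, $Z=1$. At an exit,
$$
Z_{u,j}=\varepsilon+(1-\varepsilon)\frac{p_{u,j}}{\bar p_j}Z_u .
$$
A child inherits the statistic of the exit leading to it.

We choose the inputs so that every statistic is an affine combination of signals. Suppose $Z_u$ is an affine combination of signals of smaller depth, as is true at the root. Separate its positive and negative coefficients to write $Z_u=I_{u,1}-I_{u,0}$ with admissible inputs. Equation (9) gives $f_u=I_{u,0}+\theta_uZ_u$. Hence $\theta_uZ_u$ and $(1-\theta_u)Z_u$ are affine combinations of signals of depth at most $|u|$. So are both exit statistics, which completes the induction.

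We may therefore set $G_t=(5-Z_t)/4$. This is the tangent at $Z=1$ to the convex function $\Phi(Z)=\sqrt{2/(1+Z)}$. Consequently,
$$
\max\{G_t,0\}\le\Phi(Z_t)\le\sqrt2 .
$$

*Loss in test models.* The recursion can be written as
$$
\frac{1+Z_{u,j}}{1+Z_u}
=\frac1{1+Z_u}(1+\varepsilon)+\frac{Z_u}{1+Z_u}(1-\varepsilon)\frac{p_{u,j}}{\bar p_j}.
$$
Apply convexity of $z\mapsto z^{-1/2}$ to this weighted average, multiply by $p_{u,j}$, and sum over exits of positive weight. When $\theta_u\in T$, (11) and (12) give
$$
\sum_jp_{u,j}\frac{\Phi(Z_{u,j})}{\Phi(Z_u)}
\le\frac1{1+Z_u}\cdot\frac1{\sqrt{1+\varepsilon}}+\frac{Z_u}{1+Z_u}\cdot\frac{\cos\phi}{\sqrt{1-\varepsilon}}
=\varrho .
$$
Iterating this bound in (10) shows that every $T$-model satisfies
$$
\rho(t)\le\frac{\sqrt2}{1-b\varrho}\quad\text{at every exit},
\qquad X(\mathrm{root})\le\frac{b\varrho}{1-b\varrho}.
$$
Choose $g=(\sqrt2-b\varrho)/(1-b\varrho)$. The loss at every state of every $T$-model is then at most $\sqrt2/(1-b\varrho)$.

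*Loss in the reference model.* If all parameters equal $\bar\theta$, every statistic and every exit gain equals one. Thus $\rho(s_0)=g+b+\dots+b^m$. Letting $m\to\infty$ gives
$$
R_T\ge\left(g+\frac b{1-b}\right)\frac{1-b\varrho}{\sqrt2}
=1+\frac{\xi(1-\varrho)}{\sqrt2}
\ge1+\frac{\xi}{12N^2}. \qquad∎
$$

## Appendix C: Computational Limits

Throughout this appendix, unspecified rewards are zero and unused probability goes to a zero-reward sink. Put $\nu=\gamma^2w<1$.

### C.1. The uncertain rows

For $i=1,\dots,d$, state $u_i$ moves to a state $g_i$ with probability $p_i\in[0,w/(1+\nu)]$. At $g_i$, the recommended action pays $1$ and returns to $u_i$. The other action pays $1+\nu$ and moves to the sink.

Let $x_i=\gamma^2p_i/(1-\gamma^2p_i)$, which ranges over $[0,\nu]$. The recommended policy $\pi$ has value $1+x_i$ at $g_i$, so the other action is optimal. Hence
$$
\gamma V^\pi(u_i)=x_i,\qquad \gamma V^\star(u_i)=(1+\nu)\frac{x_i}{1+x_i}. \tag{13}
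$$

### C.2. Reading digits

Fix integers $B\ge2$ and $K\ge1$. For a digit $j\in\{0,\dots,B-1\}$, define
$$
\Gamma_j(t)=\begin{cases}(j+t)/B,&j\text{ even},\\ (j+1-t)/B,&j\text{ odd}.\end{cases}
$$
The word $(j_1,\dots,j_K)$ names the point $\nu\,(\Gamma_{j_1}\circ\dots\circ\Gamma_{j_K})(1/2)$. These points are the midpoints of the $B^K$ equal subintervals of $[0,\nu]$, each named once.

A *reader* for coordinate $i$ is specified by digit sets $J_1,\dots,J_K$. Each set contains either all digits or one digit. The reader has layers $0,\dots,K$, each with four states $(e,e')\in\{0,1\}^2$.

In layer $k\ge1$, action $j\in J_k$ moves to layer $k-1$ by drawing two independent bits with means $\Gamma_j(e)$ and $\Gamma_j(e')$. In layer zero, state $(e,e')$ pays $-\nu^2ee'/2$ and moves to $u_i$ with probability $(1+\nu e)(1+\nu e')/(2(1+\nu))$.

**Lemma 3 (Value of a reader).** *Let $S$ be the set of points named by $J_1\times\dots\times J_K$. The mean optimal value of the four states in layer $K$ is*
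$$
\frac{\gamma^K}{2}\left(x_i-\frac{\operatorname{dist}(x_i,S)^2}{1+x_i}\right).
$$

*Proof.* Write the optimal values in layer $k$ as
$$
\frac{\gamma^k}{2}\left(x_i-\frac{\nu^2C_k(e,e')}{1+x_i}\right),
$$
and put $\tau_0=x_i/\nu$. Expanding with (13) gives $C_0(e,e')=(\tau_0-e)(\tau_0-e')$. Each later $C_k$ is the minimum over actions of the expected value of $C_{k-1}$.

For $t\in[0,1]$, the points $\Gamma_j(t)\le\Gamma_{j+1}(t)$ are mirror images about $(j+1)/B$. Thus, for any real $\tau$, the index of a nearest interval $[j/B,(j+1)/B]$ minimizes $|\tau-\Gamma_j(t)|$ for all $t\in[0,1]$ at once. Recursively, let $j_k^\star$ be such a minimizer for $\tau_{k-1}$, or the only digit if $J_k$ is a singleton. Put $\tau_k=\Gamma_{j_k^\star}^{-1}(\tau_{k-1})$. We claim that
$$
C_k(e,e')=B^{-2k}(\tau_k-e)(\tau_k-e')
$$
and that, for $0\le t\le1$,
$$
\min_{j_1\in J_1,\dots,j_k\in J_k}\bigl|\tau_0-(\Gamma_{j_1}\circ\dots\circ\Gamma_{j_k})(t)\bigr|=B^{-k}|\tau_k-t|.
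$$

Both identities hold at $k=0$. For the first, induction and independence of the two bits show that action $j$ has expected cost
$$
B^{-2(k-1)}\left[\Bigl(\tau_{k-1}-\Gamma_j\bigl(\tfrac{e+e'}2\bigr)\Bigr)^2-\frac{(e-e')^2}{4B^2}\right].
$$
This is minimized by $j_k^\star$, where it has the claimed value. For the second identity, apply the induction hypothesis at $\Gamma_{j_k}(t)$ and then minimize over $j_k$.

The mean of $C_K$ is therefore $B^{-2K}(\tau_K-1/2)^2$. By the second identity, this equals $\operatorname{dist}(x_i,S)^2/\nu^2$. ∎

### C.3. The accuracy exponent

*Proof of Theorem 4.*

*Part (i).* The rational grid $\theta_k=(2kN/(k^2+N^2))^2$ has angles $2\arctan(k/N)$, so its mesh is at most $2/N$. Theorem 1 gives $R_T\le1+16\xi/N^2$, which is at most $1+\eta$ for some $N=O(\eta^{-1/2})$. In each of the $(N+1)^d$ test models, compute the optimal and worst compliant values by linear programming. Accept exactly when $(1+\eta)\mathcal L^T\le\delta$. This is correct because $\mathcal L^T\le\mathcal L\le(1+\eta)\mathcal L^T$.

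*The reduction.* Take a CNF formula with $n\ge2$ variables and $m\ge1$ nonempty clauses. Let $q=\lceil\log_2n\rceil$, $B=2^q$, and $K=\lceil n/(dq)\rceil$. Add unused variables if necessary, and divide the variables into $dK$ blocks of $q$ bits. Block $(i,k)$ corresponds to digit $k$ of coordinate $i$.

For each $i$, build one reader with all digits allowed. For each $(i,k,j)$, build another whose only restriction is $J_k=\{j\}$.

Each clause has a state, with one action for every $(i,k,j)$ such that setting block $(i,k)$ to $j$ satisfies the clause. This action draws a coordinate $i'$ uniformly. It enters the restricted reader $(i,k,j)$ if $i'=i$, and the unrestricted reader for $i'$ otherwise. The entry state is uniform in layer $K$.

Put
$$
\mu=\frac{\gamma^{K+2}}2,\qquad h=\nu B^{-K},\qquad \varepsilon_0=\frac{\mu h^2}{16dm}.
$$
A start state has two actions. The recommended action moves to each $u_i$ with probability $\mu/d$. By (13), its value under $\pi$ is $(\mu/d)\sum_ix_i$. The other action pays $4+\varepsilon_0$ and moves to a uniformly chosen clause state. Recommend arbitrary single actions at clause and reader states.

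By Lemma 3, the other start action, followed by optimal choices, has value
$$
4+\varepsilon_0+\frac\mu d\sum_ix_i-\mu\,\mathcal E(x),
\qquad
\mathcal E(x)=\frac1m\sum_{\text{clauses}}\ \min_{\text{actions}}\ \frac1d\sum_{i'}\frac{\operatorname{dist}(x_{i'},S_{i'})^2}{1+x_{i'}}.
$$
Here $S_{i'}$ is the point set of the reader that the action uses for coordinate $i'$.

Away from the start state, all policy values lie in $[-1,2]$. The losses there are at most $3$. So is the gain from taking the recommended start action and then acting optimally.

If the formula is satisfiable, let each $x_i$ be the point named by a satisfying assignment. Then $\mathcal E(x)=0$, and $\mathcal L>4$.

If it is unsatisfiable, take any $x$ and decode a nearest midpoint in each coordinate. The resulting assignment falsifies some clause. Every action of that clause uses a restricted reader that omits the decoded midpoint. All points of that reader are at distance at least $h/2$ from the corresponding $x_i$. Thus $\mathcal E(x)\ge h^2/(8dm)$ for every $x$, and $\mathcal L\le4-\varepsilon_0$.

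With $\delta=4$ and $\eta=\varepsilon_0/4$, an algorithm for $\eta$-verification therefore decides satisfiability. Since $B\le2n$, the construction takes polynomial time.

*Part (ii).* For formulas of fixed clause width, $m$ is polynomial in $n$. Also $K=o(n)$ and $B^{dK}\le2^{n+dq}$. Hence
$$
\eta^{-d/2}=O\bigl(m^{d/2}\gamma^{-dK/2}B^{dK}\bigr)\le2^{n+o(n)}.
$$
We may assume $\epsilon<d/2$. An algorithm with the stated running time would solve satisfiability in time $2^{(1-2\epsilon/d)n+o(n)}$ for every fixed clause width. This contradicts SETH.

*Part (iii).* The reduction with $d=1$ proves coNP-hardness. For membership, a violation is witnessed by a state $s$, a policy $\sigma$, and a compliant policy $\pi$. Both values are ratios of affine functions of the uncertain probability, with positive denominators and coefficients computable in polynomial time. Whether $V^\sigma(s)-V^\pi(s)>\delta$ somewhere in the interval is thus a quadratic inequality in one variable. It can be decided in polynomial time. ∎
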